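# A SHORT CONVERGENCE PROOF FOR THE GLOBALLY ADAPTIVE METHOD GAME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive methods with momentum are easy to implement, but their non-convex analyses are often long. For the GAME optimizer, Wang et al. bound the weighted sum of squared gradients by the squared scaled stochastic gradients and the variation of the step-sizes. Their proof estimates nine error terms and requires a momentum coefficient $\beta<1/2$. We prove the same bound in about one page, for every $\beta\in[0,1)$. We apply the descent inequality from each iterate to both of its neighbors, so that momentum contributes only telescoping function values and squared steps. No extrapolated sequence is introduced, the momentum is never unrolled, and gradients at different points are never compared.

***Index Terms*—** non-convex optimization, adaptive methods, momentum, descent inequality

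## 1. INTRODUCTION

Many optimizers for deep networks combine heavy-ball momentum [1] with coordinate-wise step-sizes. ADAM [2] and AMSGRAD [3] are well-known examples. GAME, due to Wang et al. [4], weights past squared gradients linearly rather than exponentially. Its main theorem adapts a bound of Chen et al. [5, Theorem 3.1].

Momentum has been handled in three main ways in this setting. The proofs in [4, 5, 6] apply smoothness along an extrapolated sequence and then transfer the result to the iterates. Those in [7, 8] expand the momentum into past gradients. Alacaoglu et al. [9] use summation by parts, which is the simplest earlier route we know. All three must control the change of the gradient between two points.

We avoid that step. A momentum update involves the displacements to the next and to the previous iterate, and the descent inequality bounds the inner product of the current gradient with each of them. This gives a deterministic inequality for heavy-ball motion with arbitrary inputs. Substituting the inputs of GAME proves the theorem. Complete proofs are in the Supplementary Materials.

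## 2. ALGORITHM

### 2.1. Notations

Products, quotients, square roots and inequalities of vectors are taken coordinate by coordinate. The Euclidean norm is $\|\cdot\|$, so $\|xy\|\le\|x\|\|y\|$ and $\|x\|\le\|x\|_1$. We write $G_t=\nabla f(\theta_t)$ and $f^*=\inf f$, and $g_t$ is the stochastic gradient at $\theta_t$.

Fix $\theta_1\in\mathbb R^d$, $\beta\in[0,1)$, $\epsilon>0$ and learning rates $\alpha_t>0$. Starting from $m_0=v_0=0$, GAME computes

$$
\begin{aligned}
m_t&=\frac{\beta m_{t-1}+(1-\beta)g_t}{1-\beta^t}, & v_t&=\frac{t\,v_{t-1}+g_t^2}{t+2},\\
a_t&=\frac{\alpha_t}{\sqrt{v_t}+\epsilon}, & \theta_{t+1}&=\theta_t-a_tm_t .
\end{aligned}\tag{1}
$$

This is the unconstrained iteration analyzed in [4, Suppl., (13)]. Unlike ADAM, it feeds the bias-corrected $m_t$ back into the recursion. We put $a_0=0$, $\Delta_t=a_t-a_{t-1}$ and $\gamma=\beta/(1-\beta)$.

### 2.2. Descent with Momentum

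If $\nabla f$ is $L$-Lipschitz, integration along a segment gives the descent inequality

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2\qquad(x,y\in\mathbb R^d).\tag{2}$$

We use no other consequence of smoothness.

**Lemma 1** *Let $f$ be differentiable, bounded below and satisfy (2). Given any $u_1,\dots,u_T\in\mathbb R^d$, let $s_0=0$ and*

$$s_t=\beta s_{t-1}+(1-\beta)u_t,\qquad \theta_{t+1}=\theta_t-s_t.\tag{3}$$

*Then*

$$\sum_{t=1}^T\langle G_t,u_t\rangle\le f(\theta_1)-f^*+\Lambda\sum_{t=1}^T\|u_t\|^2,\qquad \Lambda=\frac{L(1+\beta)}{2(1-\beta)}.\tag{4}$$

### 2.3. GAME as a Heavy-Ball Method

Every sequence of iterates satisfies (3) for suitable inputs. Those of GAME are $a_tg_t$ plus two corrections.

**Lemma 2** *The iterates (1) satisfy (3) with $s_t=a_tm_t$ and*

$$u_t=a_tg_t+\gamma\,\Delta_tm_{t-1}+\frac{\beta^t}{1-\beta}\,s_t.\tag{5}$$

*If $\|g_t\|\le M$ for all $t$, then $\|m_t\|\le B:=M\prod_{k\ge1}(1-\beta^k)^{-1}<\infty$ for all $t$.*

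## 3. NON-CONVEX CONVERGENCE ANALYSIS

We work under the assumptions of [4].

**Assumption 1 (L-smooth)** *The function $f$ is differentiable, $\nabla f$ is $L$-Lipschitz, and $f^*>-\infty$.*

**Assumption 2 (Gradient Bound)** *For all $t$, $\|G_t\|\le M$ and $\|g_t\|\le M$.*

**Assumption 3 (Unbiased Estimate)** *The noise vectors $\tau_t=g_t-G_t$ are independent and have mean zero.*

As in [4], independence serves only to give $E[\tau_t\mid g_1,\dots,g_{t-1}]=0$.

**Theorem 1** *Let Assumptions 1–3 hold, let $\beta\in[0,1)$, and suppose that $\|a_tm_t\|\le C$ for all $t$. Then, for every $T\ge1$,*

$$
\begin{aligned}
E\sum_{t=1}^T\langle G_t,a_tG_t\rangle\le{}&K_1E\sum_{t=1}^T\|a_tg_t\|^2+K_2E\sum_{t=2}^T\|a_t-a_{t-1}\|_1\\
&+K_3E\sum_{t=2}^T\|a_t-a_{t-1}\|^2+K_4.
\end{aligned}\tag{6}
$$

*The constants do not depend on $T$. With $R=C\beta/(1-\beta)^2$, one may take*

$$K_1=3\Lambda,\qquad K_2=\gamma BM+2M^2,\qquad K_3=3\Lambda\gamma^2B^2,$$

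$$K_4=f(\theta_1)-f^*+MR+3\Lambda R^2+2M^2E\|a_1\|.$$

This is Theorem 1 of [4], indexed as in the conclusion of its proof [4, Suppl., (52)]. Section S4 also treats the indexing printed in its statement. The step-sizes need not be monotone, and $K_1,K_2,K_3$ depend only on $L$, $M$ and $\beta$.

The rate in [4, Suppl., (67)–(69)] follows.

**Corollary 1** *Let Assumptions 1–3 hold and let $\alpha_t=\alpha/(t+1)$. There is a constant $P$, which may depend on $\epsilon$ but not on $T$, such that*

$$\min_{1\le t\le T}E\|\nabla f(\theta_t)\|^2\le\frac{P}{\log(T+2)-\log2}.$$

## 4. COMPARISONS

### 4.1. Earlier Proofs

**Extrapolated sequence.** The proof in [4] follows [5] and occupies forty numbered displays, (13)–(52) of its supplement. It assumes the bound on $m_t$. Its display (44) sums a geometric series of ratio $\beta/(1-\beta)$, so it does not cover the value $\beta=0.9$ used in the experiments.

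**Summation by parts.** The non-convex theorem of [9] is stated for AMSGRAD. Carried over to (1), its method pairs the momentum recursion with $A_t=a_tG_t$. It needs separate estimates for $\langle A_t,m_t\rangle$, for the boundary term $\langle A_T,m_T\rangle$, and for $\langle A_t-A_{t+1},m_t\rangle$. The last of these splits into a gradient difference and a step-size difference. The outcome involves $\sum\|a_tm_t\|^2$. Converting this sum to $\sum\|a_tg_t\|^2$ brings in the step-size differences and the bias correction a second time.

**Our proof.** Two instances of (2) replace these estimates, and there is no gradient difference or boundary inner product to bound. Lemma 1 involves no step-sizes, bias correction or randomness. The single identity (5) then serves both sides of (4). The hypothesis used is also weaker, since (2) bounds the curvature only from above.

### 4.2. Related Ideas

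Replacing $a_t$ by $a_{t-1}$ in the noise term comes from [5, 6]. A rearrangement like (5) also opens the proofs in [4, 5], where it is used to build the extrapolated sequence. The recursion (3) with inputs $a_tg_t$ underlies LaProp [10].

The closest statement to Lemma 1 that we know is the pathwise heavy-ball estimate [8, Lemma 4], which is written with unrolled sums and assumes a Lipschitz gradient. The coefficient $\Lambda$ also appears in [11, Theorem 5.3]. Turning the backward displacement into a telescoping difference is familiar in convex analyses, through convexity [12] or the cosine law [9, Section 3.1]. Our contribution is to do this with (2) alone and to apply it to the actual steps of the adaptive method.

## 5. CONCLUSIONS

The convergence theorem for GAME follows from a deterministic descent inequality for momentum and one substitution. The proof covers every $\beta\in[0,1)$ and gives explicit constants. Small changes, given in Section S4, remove the hypothesis $\|a_tm_t\|\le C$ and cover the bias correction of ADAM.

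---

# Supplementary Materials

Sections S1 and S2 contain the entire proof of Theorem 1.

## S1. Proofs of the Lemmas

**Proof of Lemma 1.** Continue (3) with $u_t=0$ for $t>T$. Put $\theta_0=\theta_1$ and $f_t=f(\theta_t)$. After time $T$ the steps decay geometrically, so $\theta_t$ has a limit $\theta_\infty$ and $S=\sum_{t\ge1}\|s_t\|^2$ is finite.

Apply (2) at $x=\theta_t$, first with $y=\theta_{t+1}=\theta_t-s_t$ and then with $y=\theta_{t-1}=\theta_t+s_{t-1}$:

$$
\begin{aligned}
\langle G_t,s_t\rangle&\le f_t-f_{t+1}+\tfrac L2\|s_t\|^2,\\
-\langle G_t,s_{t-1}\rangle&\le f_t-f_{t-1}+\tfrac L2\|s_{t-1}\|^2.
\end{aligned}
$$

Add $\beta$ times the second line to the first and sum over $t\ge1$. Since $s_t-\beta s_{t-1}=(1-\beta)u_t$, we obtain

$$(1-\beta)\sum_{t=1}^T\langle G_t,u_t\rangle\le(1-\beta)\big(f_1-f(\theta_\infty)\big)+\tfrac L2(1+\beta)S.$$

By convexity, $\|s_t\|^2\le\beta\|s_{t-1}\|^2+(1-\beta)\|u_t\|^2$, and summing gives $S\le\sum_{t=1}^T\|u_t\|^2$. Together with $f(\theta_\infty)\ge f^*$, this proves (4). ∎

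**Proof of Lemma 2.** Multiply the recursion for $m_t$ by $(1-\beta^t)a_t$ and use $a_tm_{t-1}=s_{t-1}+\Delta_tm_{t-1}$:

$$s_t-\beta^ts_t=\beta s_{t-1}+\beta\Delta_tm_{t-1}+(1-\beta)a_tg_t.$$

This is (3) with the input (5).

Next, $\|m_t\|\le\max(\|m_{t-1}\|,M)/(1-\beta^t)$, so induction gives $\|m_t\|\le M\prod_{k=1}^t(1-\beta^k)^{-1}\le B$. The constant $B$ is finite because $\sum_k\beta^k<\infty$. ∎

## S2. Proof of Theorem 1

The last term of (5) has norm at most $r_t=C\beta^t/(1-\beta)$, where $\sum_{t\ge1}r_t=R$ and $\sum_{t\ge1}r_t^2\le R^2$. The middle term has norm $b_t=\gamma\|\Delta_tm_{t-1}\|$, where $b_1=0$ and $b_t\le\gamma B\|\Delta_t\|$ by Lemma 2. Thus (5) gives

$$\langle G_t,a_tg_t\rangle\le\langle G_t,u_t\rangle+M(b_t+r_t),\qquad \|u_t\|^2\le3\big(\|a_tg_t\|^2+b_t^2+r_t^2\big).$$

By Lemma 1, on every sample path,

$$
\begin{aligned}
\sum_{t=1}^T\langle G_t,a_tg_t\rangle\le{}& f(\theta_1)-f^*+MR+3\Lambda R^2+3\Lambda\sum_{t=1}^T\|a_tg_t\|^2\\
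&+\sum_{t=2}^T\big(\gamma BM\|\Delta_t\|+3\Lambda\gamma^2B^2\|\Delta_t\|^2\big).
\end{aligned}\tag{7}
$$

It remains to remove the noise. All expectations are finite, since $0\le a_t\le\alpha_t/\epsilon$. Write $a_tG_t=a_tg_t-a_{t-1}\tau_t-\Delta_t\tau_t$. Both $G_t$ and $a_{t-1}$ are determined by $g_1,\dots,g_{t-1}$, so $E\langle G_t,a_{t-1}\tau_t\rangle=0$. Since $\|\tau_t\|\le2M$,

$$E\langle G_t,a_tG_t\rangle\le E\langle G_t,a_tg_t\rangle+2M^2E\|\Delta_t\|.$$

Sum over $t\le T$ and insert (7). With $\Delta_1=a_1$ and $\|\Delta_t\|\le\|\Delta_t\|_1$, this yields (6) with the stated constants. ∎

## S3. Proof of Corollary 1

Induction gives $0\le v_t\le M^2$. Hence, for any learning rates,

$$\frac{\alpha_t}{M+\epsilon}\le a_t\le\frac{\alpha_t}{\epsilon}.\tag{8}$$

For $\alpha_t=\alpha/(t+1)$, Theorem 1 therefore applies with $C=\alpha B/\epsilon$, and $\sum_t\|a_tg_t\|^2\le\alpha^2M^2/\epsilon^2$.

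As also observed in [4, Lemma 2], the step-sizes are monotone. Indeed,

$$(t+1)^2v_t\ge\frac{t(t+1)^2}{t+2}\,v_{t-1}\ge t^2v_{t-1},$$

so $a_t\le a_{t-1}$ for $t\ge2$. It follows that $\sum_{t\ge2}\|\Delta_t\|_1\le\|a_1\|_1\le d\alpha/\epsilon$ and $\sum_{t\ge2}\|\Delta_t\|^2\le(d\alpha/\epsilon)^2$. The right side of (6) is thus bounded uniformly in $T$.

By (8), the left side is at least

$$\frac{\alpha}{M+\epsilon}\Big(\sum_{t=1}^T\frac1{t+1}\Big)\min_{t\le T}E\|G_t\|^2,$$

and the sum is at least $\log(T+2)-\log2$. ∎

## S4. Additional Remarks

**Indexing in [4].** The printed statement of the theorem has the terminal step-size $a_T$ in every summand on the left, whereas its proof has $a_t$. The printed form follows from (6) whenever $\alpha_t$ is non-increasing, because (8) gives $a_T\le(1+M/\epsilon)a_t$. For $\alpha_t=\alpha/(t+1)$ no factor is lost, by Section S3.

For arbitrary learning rates the printed form is false. Take $d=1$, $\beta=0$, no noise and $f(\theta)=\sqrt{1+\theta^2}$. Choose summable $\alpha_t$ with $\sup_t t\alpha_t=\infty$, and let $\theta_1=1+\sum_t\alpha_t/\epsilon$. By (8), $\theta_t\ge1$ for all $t$ and the right side of (6) is bounded. However, $\sum_{t\le T}a_TG_t^2\ge T\alpha_T/(2+2\epsilon)$ is unbounded.

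Assumption 2 is printed in [4] for $t>1$, but is also used at $t=1$ in [4, Suppl., (48)]. For the finite-sum objective considered there, $g_1$ takes finitely many values, so including $t=1$ at most enlarges $M$.

**Projection.** The pseudo-code in [4] allows a projection, which its analysis omits. The omission is necessary. Take the same $f$ on $[1,2]$, with no noise, $\theta_1=1$ and $\alpha_t=1/(t+1)$. The projected iterates stay at $1$. By the estimates of Section S3, the left side of (6) diverges while the right side stays bounded.

**Removing the constant $C$.** Lemma 2 gives $\|s_t\|\le B\|a_t\|\le B\sum_{k\le t}\|\Delta_k\|$. In Section S2 we may therefore take $r_t=\frac{B\beta^t}{1-\beta}\sum_{k\le t}\|\Delta_k\|$. Summing, and using Cauchy–Schwarz for the squares, gives

$$\sum_{t\le T}r_t\le\frac{B\beta}{(1-\beta)^2}\sum_{k\le T}\|\Delta_k\|,\qquad \sum_{t\le T}r_t^2\le\frac{B^2\sum_{t\ge1}t\beta^{2t}}{(1-\beta)^2}\sum_{k\le T}\|\Delta_k\|^2.$$

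These bounds replace $R$ and $R^2$ in (7). The terms with $k\ge2$ enlarge $K_2$ and $K_3$, and those with $k=1$ go into $K_4$. So (6) holds, with different constants, under Assumptions 1–3 alone.

**The bias correction of ADAM.** Suppose instead that $\hat m_0=0$, $\hat m_t=\beta\hat m_{t-1}+(1-\beta)g_t$ and $m_t=\hat m_t/(1-\beta^t)$. Then $m_t$ is a convex combination of $g_1,\dots,g_t$, so $\|m_t\|\le M$. Multiplying $(1-\beta^t)m_t=(\beta-\beta^t)m_{t-1}+(1-\beta)g_t$ by $a_t$ gives

$$u_t=a_tg_t+\frac{\beta-\beta^t}{1-\beta}\,\Delta_tm_{t-1}+\frac{\beta^t}{1-\beta}\,(s_t-s_{t-1}).$$

Section S2 then proves (6) with $M$ in place of $B$ and $2C$ in place of $C$.
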